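# An Efron–Stein inequality for optimal transport-based measures of statistical association

Claude

*Autonomous unpublished manuscript*

## Abstract

Measures of statistical association built on optimal transport are maximal exactly when the output is a function of the retained inputs. The loss caused by omitting an input is therefore a natural screening index. We ask whether independent inputs that are negligible one at a time are also negligible together. For every transport cost of finite rank $d$ with square-integrable factors, with or without entropic regularization, we bound the loss of a group by the sum of the individual losses, up to an arbitrarily small additive term. The coefficient is $d$ divided by a rate–distortion function of the output, whatever the model and the number of inputs. Examples attain the bound up to a numerical factor. For the quadratic cost, the normalized individual losses sum to at least $1/100$ for isotropic log-concave outputs of any dimension, and to at least $1$ for Gaussian outputs. For scalar outputs they are submodular in every model if and only if the output is log-concave.

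**Keywords:** Efron–Stein inequality, log-concavity, optimal transport, sensitivity analysis, statistical association

## 1 Introduction

A measure of statistical association is often computed in order to decide which inputs of a model can be discarded. Borgonovo et al. (2025) study measures that average a separation between the marginal and the conditional laws of an output $Y$. They trace zero-independence, information monotonicity and max-functionality to convexity properties of that separation. The optimal transport-based measures of Wiesel (2022) and Borgonovo et al. (2024) have all three properties and apply to multivariate outputs.

Let $Y=g(X_1,\dots,X_n)$ with independent inputs, and let $\iota$ be a normalized measure of association. The *total index* $T_A=1-\iota(Y,X_{-A})$ is the association lost when the inputs in $A$ are omitted. Screening needs two further properties.

(i) *Detection*: the sum of the individual indices $T_i$ is bounded away from zero, so that the inputs cannot all look irrelevant.

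(ii) *Joint negligibility*: if $\sum_{i\in A}T_i$ is small then $T_A$ is small, however many inputs $A$ contains.

For variance-based indices both follow from $T_A\le\sum_{i\in A}T_i$, the inequality of Efron and Stein (1981). It underlies the use of total indices in sensitivity analysis (Homma & Saltelli, 1996). Kernel-based indices inherit it from an orthogonal decomposition (Da Veiga, 2021). Transport-based indices come with no such decomposition, and the three postulates do not replace it. If $Y$ is the product of $m$ fair bits, its Wasserstein total indices sum to $m/(2^m-1)$, although every bit is indispensable. This raises the question of what makes screening by optimal transport valid.

We show that the law of the output supplies a guarantee that holds for all models. Our main result (Theorem 2.3) states that, for costs of finite rank $d$,

$$T_A\le r+\frac{d}{R_Y(r)}\sum_{i\in A}T_i\qquad\text{for every }r>0 .$$

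Here $R_Y(r)>0$ is the least mutual information between two copies of $Y$ whose coupling gains a fraction $r$ of the maximal association. No density or smoothness is assumed. The proof rests on a minoration of independent interest: for any square-integrable reference law, the maximal covariance with that law dominates the mutual information across one fixed additive noise channel (Theorem 2.4).

We then turn to the quadratic cost. We derive explicit bounds from the kurtosis or the entropy of $Y$ (Corollary 2.5). We obtain dimension-free bounds for log-concave outputs that are isotropic or sign-symmetric (Theorem 2.6). We also identify cases in which the classical inequalities hold exactly (Theorem 2.7). The examples of Section 3 show that neither $R_Y$, nor $d$, nor the additive term can be removed.

The closest earlier results compare maximal covariances with information functionals for particular reference laws. For Gaussian references, see Bai et al. (2023), Liu (2025) and the preprint arXiv:2612.49174. For independent signs, see Liu and Zadik (2026). Liu (2022) obtains non-Gaussian minorations from mixed volumes. Our noise comes from the variational problem by which Santambrogio (2016) characterizes the moment measures of Cordero-Erausquin and Klartag (2015). We know of no earlier Efron–Stein inequality for transport-based total indices.

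## 2 Total indices and information

Section 2.1 sets up the framework and states the general results. Section 2.2 specializes them to the quadratic Wasserstein indices. Proofs are in the Appendix.

### 2.1 Transport separations and the main inequality

A *model* consists of independent inputs $X_1,\dots,X_n$ and an output $Y=g(X_1,\dots,X_n)$ with law $\nu$, all with values in Polish spaces. We write $X_{-A}=(X_i)_{i\notin A}$. Mutual information, relative entropy and differential entropy are denoted by $I$, $\mathrm{KL}$ and $h$, with natural logarithms.

**Definition 2.1** A cost $k$ has **rank at most $d$** if

$$k(y,y')=a(y)+b(y')-2\langle\phi(y),\psi(y')\rangle,\qquad a,b\in L^1(\nu),\quad \phi,\psi\in L^2(\nu;\mathbb R^d).$$

Examples are the squared Euclidean distance and Bregman divergences on $\mathbb R^d$, under the stated integrability, and every cost on $d$ labels.

Fix $\varepsilon\ge0$, with the convention $0\cdot\infty=0$, and put

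$$K(p)=\inf\{\mathbb E\,k(Y_1,Y_2)+\varepsilon I(Y_1;Y_2):\ Y_1\sim p,\ Y_2\sim\nu\}.$$

The convex separation $\zeta(\nu,p)=K(p)-K(\nu)$ gives the classical ($\varepsilon=0$) or entropic ($\varepsilon>0$) measure of association

$$\xi(Y,W)=\mathbb E\,\zeta(\nu,\mathbb P_{Y|W}),\qquad \mathbb M[Y]=\xi(Y,Y).$$

We assume $\mathbb M[Y]>0$.

**Definition 2.2** The **total index** of a group $A$ and the **rate** of the output are

$$T_A=1-\frac{\xi(Y,X_{-A})}{\mathbb M[Y]},$$

$$R_Y(r)=\inf\Big\{I(Y;Y'):\ Y'\sim\nu,\ \ \mathbb E\,k(Y,Y')\le\iint k\,\mathrm d\nu\,\mathrm d\nu-r\,\mathbb M[Y]\Big\}.$$

We write $T_i$ for $T_{\{i\}}$. The group of all inputs has total index $1$. The rate depends on the model only through $\nu$.

**Theorem 2.3** (Efron–Stein inequality). *Let the cost have rank at most $d$, and let $\varepsilon\ge0$. Then $R_Y(r)>0$ for every $r>0$. For every model, every group $A$ and every $r>0$,*

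$$T_A\le r+\frac{d}{R_Y(r)}\sum_{i\in A}T_i. \tag{1}$$

*In particular,*

$$\sum_{i=1}^nT_i\ \ge\ \frac1d\,\sup_{0<r<1}(1-r)R_Y(r)\ >\ 0. \tag{2}$$

Inequality (2) gives detection. Inequality (1) gives joint negligibility: if $\sum_{i\in A}T_i\le rR_Y(r)/d$, then $T_A\le2r$.

To describe the mechanism, we make two reductions. We may centre $\phi$ and $\psi$ by changing $a$ and $b$. We may also assume that $\psi(Y)$ lies in no proper subspace, since projecting $\phi$ on its span only lowers $d$. For a square-integrable vector $\theta$ in $\mathbb R^d$, define

$$\mathcal U(\theta)=\sup\Big\{\mathbb E\langle\theta,V\rangle-\frac\varepsilon2I(\theta;V):\ V\sim\psi(Y)\Big\},$$

where the supremum runs over couplings. This depends only on the law of $\theta$ and is invariant under translations. Let $\mathcal U(\theta\mid W)$ be its average over the conditional laws of $\theta$ given $W$.

A coupling of $\phi(Y_1)$ and $\psi(Y_2)$ lifts to a coupling of $Y_1$ and $Y_2$ with the same mutual information. Together with data processing, this gives $K(p)=\int a\,\mathrm dp+\int b\,\mathrm d\nu-2\,\mathcal U(\phi(Y_1))$ for $Y_1\sim p$. Hence

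$$\mathbb M[Y]=2\,\mathcal U(\phi(Y)),\qquad T_A=\frac{\mathcal U(\phi(Y)\mid X_{-A})}{\mathcal U(\phi(Y))}. \tag{3}$$

**Theorem 2.4** (Minoration by a noise channel). *For all $\sigma,\eta>0$ there is a centred square-integrable vector $N$, with finite entropy and $\mathcal U(N)\le\sigma d$, such that*

$$\sigma\,I(\theta;\theta+N)\le\mathcal U(\theta)+\eta \tag{4}$$

*for every square-integrable $\theta$ independent of $N$.*

The same noise serves for every $\theta$. It can therefore be applied to the conditional laws of the output given each $X_{-i}$, after which the chain rule for mutual information combines the inputs.

### 2.2 Analysing the quadratic Wasserstein indices

From now on $Y$ is a non-constant square-integrable vector in $\mathbb R^d$, $k(y,y')=|y-y'|^2$ and $\varepsilon=0$. We centre $Y$, denote its covariance matrix by $\Sigma$, and put $v=\operatorname{tr}\Sigma$. Then $\mathbb M[Y]=2v$, and the constraint defining $R_Y(r)$ is $\mathbb E\langle Y,Y'\rangle\ge rv$.

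**Corollary 2.5** (Moments and entropy).

1. *If $\kappa=\mathbb E|Y|^4/v^2$ is finite, then $\sum_{i\in A}T_i\ge T_A^3/(27\kappa d)$.*
2. *If $Y$ has a density with finite entropy, then*
$$\sum_{i=1}^nT_i\ge\frac{\gamma}{4e},\qquad\text{where }\ \gamma=\frac{e^{2h(Y)/d}}{2\pi e\,(v/d)} .$$

The number $\gamma\in(0,1]$ is the ratio of the entropy power to the average variance.

Call $Y$ *sign-symmetric* if, in some orthonormal basis, its law is invariant under changes of sign of the coordinates. This includes elliptical laws with arbitrary covariance.

**Theorem 2.6** (Log-concave outputs). *Let $Y$ be log-concave.*

1. *For every model and every group $A$,*
$$\sum_{i\in A}T_i\ \ge\ \frac{(\operatorname{tr}\Sigma)^2}{d\,\operatorname{tr}\Sigma^2}\cdot\frac{T_A^5}{100}.$$
*In particular, if $\Sigma$ is a multiple of the identity, then $\sum_{i=1}^nT_i\ge1/100$ in every dimension.*
2. *If $Y$ is also sign-symmetric, then $\sum_{i\in A}T_i\ge T_A^4/144$, whatever $d$ and $\Sigma$.*

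The total indices are *submodular* if $T_{A\cup B}+T_{A\cap B}\le T_A+T_B$ for all groups $A,B$. Since $T_\emptyset=0$, this implies $T_A\le\sum_{i\in A}T_i$.

**Theorem 2.7** (Exact inequalities).

1. *If $Y$ is Gaussian, with any covariance, then $\sum_{i=1}^nT_i\ge1$ in every model.*
2. *Let $d=1$. The total indices are submodular in every model with output law $\nu$ if and only if $\nu$ is log-concave.*
3. *Let $d\ge2$. If $\nu$ has a density and its support has an interior point, then submodularity fails in some model with output law $\nu$.*

The constant in the first claim is optimal, as $n=1$ shows. Table 1 collects the bounds.

**Table 1.** Lower bounds for sums of quadratic Wasserstein total indices

| Output | Lower bound on $\sum_{i\in A}T_i$ | Groups |
|---|---|---|
| Finite variance | $\sup_{0<r<T_A}(T_A-r)R_Y(r)/d$ | any with $T_A>0$ |
| Finite variance and entropy | $\gamma/(4e)$ | all inputs |
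| Isotropic log-concave | $T_A^5/100$ | any |
| Sign-symmetric log-concave | $T_A^4/144$ | any |
| Gaussian | $1$ | all inputs |
| Scalar log-concave | $T_A$ | any |

When $d=1$, let $Q$ be the quantile function of $\nu$ and put $\Gamma(t)=-\int_0^tQ$. The monotone coupling is optimal, and integration by parts gives

$$\mathcal U(\theta)=\int_{\mathbb R}\Gamma\big(\mathbb P(\theta\le y)\big)\,\mathrm dy. \tag{5}$$

## 3 An application: individually vs. jointly negligible inputs

Four models show how screening can mislead and how close the bounds are to the truth. We use the quadratic cost, put $q=2^{-m}$ with $m\ge4$, and write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. We use the inequalities $\mathrm{kl}(s\|t)\ge s\log(s/t)-s$ and $(m-1)\log2-1\ge m/4$.

**Case 1: rare events.** Let $Y_j=\prod_{l=1}^mX_{jl}$ for $j=1,\dots,d$, where the $dm$ inputs are fair bits. Given all inputs except $X_{jl}$, the output is random only on an event of probability $2q$. On that event $Y_j$ is a fair bit, whose maximal covariance with a Bernoulli($q$) variable is $q/2$. Since $v=dq(1-q)$, formula (3) gives

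$$\sum_iT_i=\frac{mq}{1-q}=\frac m{2^m-1}.$$

In a coupling admissible for $R_Y(1/2)$, the probabilities $\mathbb P(Y_j=Y_j'=1)$ average at least $q/2$. Independence of the $Y_j$ and convexity give

$$I(Y;Y')\ge\sum_jI(Y_j;Y_j')\ge d\,\mathrm{kl}(q/2\,\|\,q^2)\ge dmq/8 .$$

The lower bound in (2) is thus at least $mq/16$. It is attained within a factor $18$, for every $d$ and every $m\ge4$.

**Case 2: many labels.** Let $Y$ be the basis vector of $\mathbb R^{2^m}$ indexed by $m$ fair bits. After centring, the cost has rank $d=2^m-1$. The transport cost is twice the total variation distance, so $\mathbb M[Y]=2(1-q)$ and $\xi(Y,X_{-i})=2(1-2q)$. Therefore $\sum_iT_i=m/d$.

A coupling admissible for $R_Y(1/2)$ has $\mathbb P(Y=Y')\ge1/2$, so $R_Y(1/2)\ge\mathrm{kl}(1/2\,\|\,q)\ge m/8$. Now the rate is large, and (2) is attained within a factor $16$. Hence the order of its dependence on $d$ cannot be improved.

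**Case 3: a fixed heavy-tailed law.** Let $X_0$ have a Student law $\nu$ with finite variance. Put $Y=X_0(1-2X_1\cdots X_m)$, with fair bits $X_1,\dots,X_m$. Then $Y\sim\nu$ for every $m$. For $A=\{1,\dots,m\}$, formula (5) gives

$$\frac{T_A}{\sum_{i\in A}T_i}=\frac{\Gamma(q)}{2mq\,\Gamma(1/2)}\ge\frac{|Q(q)|}{2m\,\Gamma(1/2)}\longrightarrow\infty .$$

Even for a fixed scalar law, no inequality $T_A\le C\sum_{i\in A}T_i$ need hold. This explains the additive term in (1).

**Case 4: a convex sector.** Let $Y$ be uniform on a planar sector of radius $1$ and opening $\pi/6$. The inputs are its polar coordinates $\rho$ and $\Theta$ about the apex. They are independent, with $\mathbb E\rho=2/3$ and $\mathbb E\rho^2=1/2$. If $\Delta$ is the difference of two independent copies of $\Theta$, then

$$\mathbb M[Y]=2\operatorname{Var}\rho+\tfrac89\,\mathbb E(1-\cos\Delta).$$

The conditional laws live on circles and on lines. Bounding the transport cost by the squared distance to these sets gives $\xi(Y,\rho)\ge2\operatorname{Var}\rho$ and $\xi(Y,\Theta)\ge\frac12\mathbb E\sin^2\Delta$. Since $\frac12(1+\cos\Delta)>\frac89$, their sum exceeds $\mathbb M[Y]$. Thus $T_1+T_2<1$, and the constant $1$ of Theorem 2.7 does not extend to planar log-concave outputs.

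## 4 Conclusions

Convexity makes a transport-based index a sound measure of association between two variables. We have shown that, for finite-rank costs and independent inputs, it also supports screening among arbitrarily many variables. The guarantee is governed by the rate of the output per unit of rank. It is dimension-free for isotropic or sign-symmetric log-concave outputs, and it is necessarily weak for rare events and for outputs with many labels.

Several questions remain open. We do not know whether all log-concave laws admit a universal constant without the spectral factor of Theorem 2.6. We do not claim that the exponents in that theorem are optimal. Costs of infinite rank, such as $|y-y'|$ on a continuum, are not covered.

## Appendix: Proofs

### A.1 A consequence of independence

Suppose that $S$ is conditionally independent of the inputs given $Y$. Then

$$I(Y;S\mid X_{-A})\le\sum_{i\in A}I(Y;S\mid X_{-i}). \tag{6}$$

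This is the classical tensorization of entropy. The left side equals $I(X_A;S\mid X_{-A})$. By the chain rule it is a sum over $i\in A$ of terms $I(X_i;S\mid X_B)$ with $i\notin B$. By independence, each term satisfies

$$I(X_i;S\mid X_B)=I(X_i;S,X_B)\le I(X_i;S,X_{-i})=I(Y;S\mid X_{-i}).$$

### A.2 Proof of Theorem 2.4

*Step 1: convolution.* If $\theta$ and $N$ are independent, then

$$\mathcal U(\theta)\le\mathcal U(\theta+N)\le\mathcal U(\theta)+\mathcal U(N). \tag{7}$$

For the first inequality, take a coupling $(\theta,V)$ and let $N$ be independent of it. Adding $N$ preserves the expected inner product, because $V$ is centred, and does not increase the information.

For the second, take a coupling of $\theta+N$ and $V$. Realize it with $(\theta,N)$ and $V$ conditionally independent given $\theta+N$. The inner product splits into two terms. By independence of $\theta$ and $N$,

$$I(\theta+N;V)=I(\theta,N;V)\ge I(\theta;V)+I(N;V).$$

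*Step 2: a finite supremum.* Let $\mathcal D$ be the class of centred square-integrable vectors with finite entropy. We claim that

$$L=\sup_{N\in\mathcal D}\{\sigma h(N)-\mathcal U(N)\}<\infty .$$

The map $f\mapsto\mathbb E[f(V)V]$ sends bounded mean-zero functions onto $\mathbb R^d$. Otherwise some non-zero linear function of $V$ would be constant. So there are $c>0$ and mean-zero functions $f_j$ with $|f_j|\le1$ and $\mathbb E[f_j(V)V]=ce_j$.

Put $s_j(N)=\frac12(\operatorname{sign}N_j-\mathbb E\operatorname{sign}N_j)$. The density $1+s_j(N)f_j(V)$ with respect to the product law defines a coupling. Its information is at most $\log2$, so

$$\mathcal U(N)\ge\frac c2\,\mathbb E|N_j|-\frac\varepsilon2\log2\qquad\text{for every }j.$$

Also $h(N)\le d\log(2e\max_j\mathbb E|N_j|)$, by the maximum entropy property of Laplace laws. The claim follows.

*Step 3: choice of the noise.* Choose $N\in\mathcal D$ whose value is at least $L-\eta$. The function $u(t)=\mathcal U(tN)$, $t\ge0$, is a finite supremum of affine functions. It is therefore convex, with $u(0)=0$, and it grows at least linearly by Step 2.

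Hence $\sigma d\log t-u(t)$ has a maximizer in $(0,\infty)$. Rescale $N$ so that this maximizer is $t=1$. This does not decrease $\sigma h(N)-\mathcal U(N)$. Convexity and optimality give

$$\mathcal U(N)=u(1)\le u'_-(1)\le\sigma d .$$

*Step 4: the minoration.* If $\theta$ is independent of $N$, then $\theta-\mathbb E\theta+N$ belongs to $\mathcal D$. Near-optimality of $N$ and (7) give

$$\sigma I(\theta;\theta+N)=\sigma h(\theta+N)-\sigma h(N)\le\mathcal U(\theta+N)-\mathcal U(N)+\eta\le\mathcal U(\theta)+\eta .\qquad\square$$

### A.3 Proof of Theorem 2.3

Put $\theta=\phi(Y)$ and $v=\mathcal U(\theta)>0$. The constraint defining $R_Y(r)$ reads $\mathbb E\langle\theta,\psi(Y')\rangle\ge rv$.

Suppose the information tends to zero along a sequence of couplings. By Pinsker's inequality they converge in total variation to the product law. The inner products are uniformly integrable, because the marginals are fixed and square-integrable. Their expectations therefore tend to zero. This proves $R_Y(r)>0$.

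For (1) we may assume $T_A>r$. Put $\sigma=(T_A-r)v/d$ and fix $\eta>0$. Take the noise $N$ of Theorem 2.4, independent of the inputs. Let $S=\theta+N$ and $W=X_{-A}$.

Apply (4) to the conditional laws of $\theta$ given $X_{-i}$ and average. With (3) and (6), this gives

$$\sigma\,I(Y;S\mid W)\le v\sum_{i\in A}T_i+n\eta . \tag{8}$$

For each $w$, choose an optimal coupling in the definition of $\mathcal U$ for the law of $S$ given $W=w$. The choice can be made measurably. For $\varepsilon=0$ this is Villani (2009, Corollary 5.22). For $\varepsilon>0$ the optimizer is unique, so the map sending $w$ to it has a Borel graph and is Borel.

Draw $V$ from this coupling given $(S,W)$, using fresh randomness. Then $V\sim\psi(Y)$, and $V$ is independent of $W$. Data processing gives

$$I(N;V)\le I(S,W;V)=I(S;V\mid W),$$

$$I(Y;V)\le I(Y,W;V)=I(Y;V\mid W)\le I(Y;S\mid W). \tag{9}$$

By the first inequality in (7), applied conditionally on $W$,

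$$\begin{aligned}T_Av=\mathcal U(\theta\mid W)\le\mathcal U(S\mid W)&=\mathbb E\langle\theta,V\rangle+\mathbb E\langle N,V\rangle-\tfrac\varepsilon2I(S;V\mid W)\\&\le\mathbb E\langle\theta,V\rangle+\mathcal U(N)\\&\le\mathbb E\langle\theta,V\rangle+\sigma d .\end{aligned}$$

Thus $\mathbb E\langle\theta,V\rangle\ge rv$. Draw $Y'$ from the conditional law of $\nu$ given $\psi=V$, again with fresh randomness. The pair $(Y,Y')$ is admissible for $R_Y(r)$, and $I(Y;Y')=I(Y;V)$. Combining (8) and (9), and letting $\eta\to0$, we obtain

$$R_Y(r)\le\frac v\sigma\sum_{i\in A}T_i=\frac d{T_A-r}\sum_{i\in A}T_i .$$

This is (1). Taking all inputs in $A$ gives (2). $\square$

### A.4 Proof of Corollary 2.5

Let $(Y,Y')$ be admissible for $R_Y(r)$.

For the first claim, let $p$ and $p_0$ be densities of its law and of the product law with respect to a common measure. Put $F=\langle y,y'\rangle$. Since $\int(\sqrt p-\sqrt{p_0})^2\le I(Y;Y')$, the Cauchy–Schwarz inequality gives

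$$r^2v^2\le\Big(\int F(p-p_0)\Big)^2\le I(Y;Y')\cdot2\int F^2(p+p_0)\le4\,I(Y;Y')\,\mathbb E|Y|^4 .$$

So $R_Y(r)\ge r^2/(4\kappa)$. Take $r=2T_A/3$ in (1).

For the second claim, note that $\mathbb E|Y-rY'|^2\le(1-r^2)v$. The Gaussian maximum entropy bound gives

$$I(Y;Y')\ge h(Y)-h(Y-rY')\ge\frac d2\log\frac\gamma{1-r^2}.$$

If $1-r=\gamma/(2e)$, the right side is at least $d/2$. Apply (2). $\square$

### A.5 Proof of Theorem 2.6

We use the following result. Let $\tilde Y$ be centred with identity covariance. Suppose that it has density $e^{-\Psi}$ on a bounded open convex set, with $\Psi$ smooth and convex near the closure. Then there is a bounded symmetric matrix field $H$ such that

$$\mathbb E[\tilde Yf(\tilde Y)]=\mathbb E[H(\tilde Y)\nabla f(\tilde Y)],\qquad \mathbb E\operatorname{tr}(BHBH)\le2\operatorname{tr}B^2 \tag{10}$$

for smooth $f$ and symmetric $B$. The identity is due to Fathi (2019). The bound is Theorem 2.5 of Letwin (2026). The case $B=\mathrm{Id}$ also appears in Chen and Klartag (2026).

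**Lemma A.1** *Let $Y$ be centred and log-concave with covariance $\Sigma$. For every random variable $W$,*

$$\big(\mathbb E\,|\mathbb E[Y\mid W]|^2\big)^2\le8\operatorname{tr}(\Sigma^2)\,I(Y;W).$$

*Proof.* Working in the span of $Y$, write $Y=\Sigma^{1/2}\tilde Y$. Let $Z_t=tY+B_t$, with $B$ a Brownian motion independent of $(Y,W)$. We first show that

$$\mathrm{KL}(\mathbb P_{Z_t}\|\mathbb P_{B_t})\le\tfrac12t^2\operatorname{tr}\Sigma^2 . \tag{11}$$

Isotropic log-concave laws are weak limits of regular ones as above (Chen & Klartag, 2026, Section 3). Relative entropy is lower semicontinuous, so we may assume (10).

Put $a_t=\mathbb E[Y\mid Z_t]$, $C_t=\operatorname{Cov}(Y\mid Z_t)$ and $F(t)=\mathbb E|a_t|^2$. We use three standard filtering identities:

- the Jacobian of $a_t$ as a function of $Z_t$ is $C_t$;
- $F'(t)=\mathbb E\operatorname{tr}C_t^2$;
- the left side of (11) equals $\frac12\int_0^tF$.

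Apply (10) with $B_t$ held fixed, and then the Cauchy–Schwarz inequality:

$$F(t)=\mathbb E\langle Y,a_t\rangle=t\,\mathbb E\operatorname{tr}(\Sigma^{1/2}H\Sigma^{1/2}C_t)\le t\sqrt{2\operatorname{tr}(\Sigma^2)\,F'(t)} .$$

Where $F>0$, this says $(-1/F)'\ge1/(2t^2\operatorname{tr}\Sigma^2)$. Integrating from $t$ to infinity gives $F(t)\le2t\operatorname{tr}\Sigma^2$, and (11) follows.

Now let $M=\mathbb E|\mathbb E[Y\mid W]|^2$. A law with mean $z$ has relative entropy at least $|z|^2/(2t)$ with respect to $\mathbb P_{B_t}$. Therefore

$$I(Y;W)\ge I(Z_t;W)=\mathbb E\,\mathrm{KL}(\mathbb P_{Z_t|W}\|\mathbb P_{B_t})-\mathrm{KL}(\mathbb P_{Z_t}\|\mathbb P_{B_t})\ge\tfrac12tM-\tfrac12t^2\operatorname{tr}\Sigma^2 .$$

Take $t=M/(2\operatorname{tr}\Sigma^2)$. $\square$

*Claim 1.* If $\mathbb E\langle Y,Y'\rangle\ge rv$, then $\mathbb E|\mathbb E[Y\mid Y']|^2\ge r^2v$. The lemma gives $R_Y(r)\ge r^4v^2/(8\operatorname{tr}\Sigma^2)$. Take $r=4T_A/5$ in (1), and note that $4^4/(8\cdot5^5)>1/100$.

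*Claim 2.* Use the basis of symmetry, in which $\Sigma=\operatorname{diag}(\lambda_j)$, and discard null coordinates. Order the rest so that $s_j=\mathbb E|Y_j|$ is non-increasing. Symmetric log-concave variables satisfy the classical moment bounds $s_j^2\le\lambda_j\le2s_j^2$.

Put $\sigma_j=s_j^2/2$, $\sigma_{d+1}=0$ and $w_l=\sigma_l-\sigma_{l+1}\ge0$. Let $N$ have independent coordinates with densities $s_j^{-1}e^{-2|x|/s_j}$. Then

$$\mathbb E|N_j|=s_j/2,\qquad \mathbb EN_j^2\le\lambda_j/2,\qquad h(N_j)=1+\log s_j .$$

We first prove a weighted form of (4). Let $\theta$ be square-integrable and independent of $N$, and put $S=\theta+N$. Let $m_j$ be the conditional median of $S_j$ given $S_{<j}$. The signs $\epsilon_j=\operatorname{sign}(S_j-m_j)$ are independent and fair.

With an independent copy $Y''$ of $Y$, the vector $(\epsilon_j|Y''_j|)_j$ has law $\nu$. Comparison with a Laplace density gives $h(S_j\mid S_{<j})\le\log s_j+(2/s_j)\,\mathbb E|S_j-m_j|$. Hence

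$$\begin{aligned}\mathcal U(\theta)\ge\sum_js_j\mathbb E[\theta_j\epsilon_j]&\ge\sum_j\big(s_j\mathbb E|S_j-m_j|-\sigma_j\big)\\&\ge\sum_j\sigma_j\big(h(S_j\mid S_{<j})-h(N_j)\big)=\sum_lw_l\,I(\theta;S_{\le l}).\end{aligned}$$

Now put $S=Y+N$, $W=X_{-A}$ and $I_l=I(Y;S_{\le l}\mid W)$. Apply the last bound conditionally on each $X_{-i}$. By (6),

$$\sum_lw_lI_l\le v\sum_{i\in A}T_i . \tag{12}$$

Choose $V\sim\nu$, independent of $W$, with $\mathbb E\langle Y,V\rangle=T_Av$. Take $N$ independent of $V$ and of the inputs jointly. Then $I(V;S_{\le l},W)=I(V;S_{\le l}\mid W)\le I_l$.

Put $\mu_j=\lambda_j^{-1}\mathbb E\big[\mathbb E[V_j\mid S_{\le j},W]^2\big]$. Apply Lemma A.1 to the isotropic log-concave vector $(V_j/\sqrt{\lambda_j})_{j\le l}$. With Jensen's inequality, it gives $\sum_{j\le l}\mu_j\le\sqrt{8lI_l}$. Since $\sum_llw_l=\sum_j\sigma_j\le v/2$, the Cauchy–Schwarz inequality and (12) yield

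$$\sum_j\lambda_j\mu_j\le4\sum_j\sigma_j\mu_j\le4\sum_lw_l\sqrt{8lI_l}\le8v\Big(\sum_{i\in A}T_i\Big)^{1/2}.$$

Finally, $\mathbb ES_j^2\le3\lambda_j/2$, so

$$T_Av=\sum_j\mathbb E[S_jV_j]\le\sqrt{3/2}\,\sum_j\lambda_j\sqrt{\mu_j}\le\Big(\tfrac32v\sum_j\lambda_j\mu_j\Big)^{1/2}.$$

Thus $T_A^2\le12\,(\sum_{i\in A}T_i)^{1/2}$. $\square$

### A.6 Proof of Theorem 2.7

*Claim 1.* We use a version of the Föllmer coupling (see Mikulincer, 2021), with a starting time adapted to each coordinate. Take $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_j>0$. For an independent Brownian motion $B$, let

$$\mathrm dZ_j(t)=\mathbf 1_{\{t>1/\lambda_j\}}Y_j\,\mathrm dt+\mathrm dB_j(t).$$

Let $W$ be a subvector of the inputs and $\mathcal F_t=\sigma(W,Z_{[0,t]})$. The innovation process

$$\mathrm d\beta_j(t)=\mathrm dB_j(t)+\mathbf 1_{\{t>1/\lambda_j\}}\big(Y_j-\mathbb E[Y_j\mid\mathcal F_t]\big)\mathrm dt$$

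is an $\mathcal F_t$-Brownian motion, hence independent of $W$. So $V_j=\int_{1/\lambda_j}^\infty t^{-1}\mathrm d\beta_j(t)$ defines a vector with law $\nu$, independent of $W$.

Put $D_W(t)=\sum_j\mathbf 1_{\{t>1/\lambda_j\}}\mathbb E\operatorname{Var}(Y_j\mid\mathcal F_t)$. The formula of Duncan (1970) states that $I(Y;Z_{[0,t]}\mid W)=\frac12\int_0^tD_W$. Since $B$ is independent of $Y$,

$$\mathcal U(Y\mid W)\ge\mathbb E\langle Y,V\rangle=\int_0^\infty\frac{D_W(t)}t\,\mathrm dt=2\int_0^\infty I(Y;Z_{[0,t]}\mid W)\,\frac{\mathrm dt}{t^2}.$$

For constant $W$ we have $\operatorname{Var}(Y_j\mid\mathcal F_t)=1/t$ when $t>1/\lambda_j$, so the right side equals $v$. Sum the inequality over $W=X_{-i}$ and apply (6).

*Claim 2, sufficiency.* Put $\Phi=-\Gamma$. A non-degenerate law on the line is log-concave exactly when its quantile function is differentiable with $1/Q'$ positive and concave on $(0,1)$ (Bobkov, 1996). Thus $1/\Phi''$ is concave.

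For bounded $G$, and $F$ with values in a compact subinterval of $(0,1)$,

$$\mathbb E[\Phi''(F)G^2]\ge\frac{(\mathbb EG)^2}{\mathbb E[1/\Phi''(F)]}\ge\Phi''(\mathbb EF)(\mathbb EG)^2 .$$

So $F\mapsto\mathbb E\Phi(F)-\Phi(\mathbb EF)$ is convex, as in Latała and Oleszkiewicz (2000). By continuity this holds for all $[0,1]$-valued $F$. If $F$ is a function of independent variables $U_1,U_2$, Jensen's inequality then gives

$$\Gamma(\mathbb EF)+\mathbb E\Gamma(F)\le\mathbb E\Gamma(\mathbb E[F\mid U_1])+\mathbb E\Gamma(\mathbb E[F\mid U_2]).$$

Apply this conditionally on $X_{-(A\cup B)}$, with $F=\mathbb P(Y\le y\mid X_{-(A\cap B)})$, $U_1=X_{A\setminus B}$ and $U_2=X_{B\setminus A}$. Integrating in $y$ and using (5) gives submodularity.

*A necessary condition.* Assume submodularity in every model with output law $\nu$. Let $X_1,X_2$ be independent and finite-valued. Let $P=P(X_1,X_2)$ be a probability measure on a fixed finite subset of $\operatorname{supp}\nu$. Viewing $\mathcal U$ as a function of laws, we claim that

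$$\mathcal U(\mathbb EP)+\mathbb E\,\mathcal U(P)\le\mathbb E\,\mathcal U(\mathbb E[P\mid X_1])+\mathbb E\,\mathcal U(\mathbb E[P\mid X_2]). \tag{13}$$

Replace each Dirac mass by $\nu$ conditioned on a ball of radius $\delta$ about it. The resulting $P^\delta$ has bounded density with respect to $\nu$.

Let $X_0$ be Bernoulli with a small parameter $\alpha$, and let $X_3$ be a uniform input used for sampling. Draw $Y$ from $P^\delta$ if $X_0=1$, and from $(\nu-\alpha\,\mathbb EP^\delta)/(1-\alpha)$ otherwise. Then $Y\sim\nu$.

Submodularity for $A=\{1,3\}$ and $B=\{2,3\}$ gives (13) for $P^\delta$, because the terms from $X_0=0$ cancel. The functional $\mathcal U$ is Lipschitz in the distance $W_2$, so we may let $\delta\to0$.

*Claim 2, necessity.* Apply (13) with two support points and two fair bits. By (5), the function $\Phi(s)+\Phi(t)-2\Phi(\frac{s+t}2)$ is midpoint convex on $[0,1]^2$. Being continuous, it is convex.

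The same holds for a mollification $\Phi_\delta$ on $(\delta,1-\delta)$. Put $f_\delta=\Phi_\delta''\ge0$ and $u=(s+t)/2$. Non-negativity of the Hessian gives

$$2f_\delta(s)\ge f_\delta(u),\qquad 2f_\delta(s)f_\delta(t)\ge f_\delta(u)\big(f_\delta(s)+f_\delta(t)\big).$$

By the first inequality, the zero set of $f_\delta$ is open as well as closed. It is empty for small $\delta$, since $\Phi$ is not affine. By the second, $1/f_\delta$ is concave.

On a large compact subinterval, the integrals of $f_\delta$ stay bounded above and away from zero, because $Q$ is finite and non-constant. Positive concave functions have uniformly comparable values on such an interval. Hence a subsequence of $1/f_\delta$ converges locally uniformly to a positive concave function. Its reciprocal is $Q'$, so $\nu$ is log-concave.

*Claim 3.* For a reference law $\mu$, write $\mathcal U_\mu(\theta)=\sup\{\mathbb E\langle\theta,V\rangle:V\sim\mu\}$. Inequality (13) for $\mathcal U_\mu$ is unaffected by translations and dilations of $\mu$. Suppose that (13) holds for $\nu$, and let $z$ be an interior point of its support.

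Let $C=\{y:\langle u_j,y\rangle\le c_j\text{ for all }j\}$ be a polytope with $\nu(C)>0$. Scale the non-zero vectors $u_j$ so that $z+u_j\in\operatorname{supp}\nu$. Put $\chi(y)=\max\{0,\max_j(\langle u_j,y\rangle-c_j)\}$, and let $\theta_0$ have the law of $\nabla\chi(V)$ with $V\sim\nu$.

For finite-valued $\theta$ independent of $\theta_0$, as $\delta\downarrow0$,

$$\mathcal U_\nu\big(z+\theta_0+\delta\theta\mathbf 1_{\{\theta_0=0\}}\big)=\mathcal U_\nu(z+\theta_0)+\delta\,\nu(C)\,\mathcal U_{\nu(\cdot|C)}(\theta)+o(\delta).$$

Indeed, the left side is a maximum of affine functions of $\delta$ over a compact set of couplings. Its right derivative is the largest slope among the maximizers at $\delta=0$. By Brenier's theorem these satisfy $\theta_0=\nabla\chi(V)$, so that $\{\theta_0=0\}=\{V\in C\}$ almost surely.

The law on the left is affine in the law of $\theta$, and is carried by $\operatorname{supp}\nu$ for small $\delta$. The terms of order $\delta$ in (13) therefore give (13) for the reference law $\nu(\cdot\mid C)$, with arbitrary finite supports.

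Shrink $C$ homothetically to a Lebesgue point where the density is positive. This gives (13) for the uniform law on any polytope, and by approximation on any convex body.

Take the product of the sector of Case 4 with $[0,1]^{d-2}$. Let $P$ be the Dirac mass at the point of the plane whose polar coordinates are discretizations $X_1,X_2$ of $\rho,\Theta$. As the discretization is refined, (13) becomes $T_1+T_2\ge1$ for the sector. This contradicts Case 4. $\square$
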